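# From moment estimation to Bayesian inference in any dimension

Claude

*Autonomous unpublished manuscript*

Running title: Refinement Operators in Any Dimension

**Abstract**

Gibson and Hambly showed that, in a class of one-parameter models, repeated refinement of the sample mean by generalised data augmentation leads to a pseudo-Bayesian system of inferences. We extend their theorem to any dimension, without assuming an exponential family, and prove that the limit is fixed by their refinement operators. If the parameter space contains no line, neither a growth condition at infinity nor a minimum sample size is needed. On the whole space we find the exact sample-size threshold, which in one dimension improves their $C/\sqrt2$ to $C/2$. For a smooth covariance function $V$, the limit factorises into a prior and a pseudo-likelihood precisely when $V^{-1}$ is a Hessian. In one dimension we also treat attainable end points, at which the limit may have atoms.

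Keywords: Bayesian inference, diffusion approximation, generalised data augmentation, quasi-likelihood.

## 1 Introduction

Let $\mathcal K\subset\mathbb R^d$ be open and convex. For $\theta\in\mathcal K$, let $\nu_\theta$ be a law on $\mathscr Y\subset\overline{\mathcal K}$ with mean $\theta$ and covariance $V(\theta)$, written $\sigma^2(\theta)$ when $d=1$. A *system of inferences* $\Theta$ assigns a probability measure $p_{x_n}$ on $\mathcal K$ to each sample $x_n=(y_1,\dots,y_n)$. Moment estimation is the system $\Theta_0=\{\delta_{\bar x_n}\}$.

Building on [9], Gibson and Hambly [8] defined refinement operators $\Psi$ and $\Phi$ on such systems. Their main result, Theorem 3.4 of [8], concerns $d=1$. It assumes a positive, locally Lipschitz variance with $\sigma^2\le C_l(1+\theta^2)$, moments of order above two, irreducibility, aperiodicity and unattainable end points. It states that, for $n>C_l/\sqrt2$, the system $\Theta_i=\Theta_0\Psi^i$ consists of the measures
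$$p_{x_n,i}(d\theta)\propto\sigma^{-2}(\theta)\exp\Big\{\frac{n}{1-2^{-i}}\big(\bar x_nf(\theta)-g(\theta)\big)\Big\}d\theta,\qquad f'=\sigma^{-2},\quad g'=\theta\sigma^{-2}.\tag{1}$$
Section 6 of [8] proposes a diffusion for the first refinement when $d\ge2$ and leaves the extension open. We know of no later improvement of the theorem.

The exponent in (1) is a multiple of Wedderburn's log quasi-likelihood [16], which has been used directly to form posteriors [1]. In several dimensions a quasi-likelihood exists only under an integrability condition [12, Chapter 9]. Without it, the relevant diffusions are not reversible and we have no formula for their invariant laws. Steady-state approximation results such as [2], which require reversibility, smoothness and a curvature bound, then do not apply.

Our main result, Theorem 3.3, identifies all the $\Theta_i$ and their limit in any dimension. It also proves that the limit is a fixed point, a property asserted in [8] but not covered by the induction there. Theorem 3.5 determines when the limit is pseudo-Bayesian or Bayesian. The idea of passing to a diffusion comes from [8]. The proof in Section 4 adds an expansion of the invariant laws that needs no formula for them, and a convexity argument that keeps the chains away from $\partial\mathcal K$. Section 5 shows that our sample-size thresholds are exact and treats attainable end points. Technical proofs are collected in the appendix.

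## 2 Generalised data augmentation and refinement

We assume that $\nu_\theta$ is measurable in $\theta$. Systems are indexed by a non-empty set $\mathscr S$ of samples with $\bar x_n\in\mathcal K$, closed under appending points of $\mathscr Y$. Given $\Theta$ and $x_n$, the level-$m$ data-augmentation chain has kernel
$$P_m(\theta,\cdot)=\mathbb E\,p_{(x_n,Y_1,\dots,Y_m)},\qquad Y_1,\dots,Y_m\ \text{i.i.d. with law }\nu_\theta .$$
Let $\varrho$ be the Prokhorov metric. We write $\Theta\Psi=\Theta'$, respectively $\Theta\Phi=\Theta'$, if for every $x_n\in\mathscr S$
$$\lim_{m\to\infty}\limsup_{k\to\infty}\varrho(p_{x_n}P_m^k,p'_{x_n})=0,\quad\text{respectively}\quad\lim_{t\to\infty}\limsup_{m\to\infty}\varrho(p_{x_n}P_m^{\lfloor mt\rfloor},p'_{x_n})=0.\tag{2}$$
These are the definitions of [8] whenever the inner limits exist. Remark 4.4 shows that they do exist under the continuity, irreducibility and aperiodicity assumptions made there. By a diagonal argument, both parts of (2) follow from the stronger statement that we shall prove:
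$$p_{x_n}P_m^{k_m}\Rightarrow p'_{x_n}\quad\text{whenever }k_m/m\to\infty.\tag{3}$$

## 3 Moment estimators and their fixed points

Write $V:H=\operatorname{tr}(VH)$ and
$$L_{\lambda,z}u=V(\theta):\nabla^2u+\lambda(z-\theta)\cdot\nabla u .$$
Call $(\lambda,z)$ *admissible* if $z=\bar x_n$ and $\lambda\ge n$ for some $x_n\in\mathscr S$.

**Assumption 3.1.**

1. *$V$ is continuous, positive definite and bounded on bounded subsets of $\mathcal K$. For each compact $B\subset\mathcal K$, the function $|y|^2$ is uniformly integrable under $\{\nu_\theta:\theta\in B\}$.*
2. *If $d\ge2$, then for each bounded $B\subset\mathcal K$ the same uniform integrability holds, and there is $\epsilon_B>0$ with $\theta+V(\theta)u\in\overline{\mathcal K}$ for $\theta\in B$, $|u|\le\epsilon_B$.*
3. *For admissible $(\lambda,z)$, the diffusion generated by $L_{\lambda,z}$ does not reach $\partial\mathcal K$ in finite time.*

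**Remark 3.2.** 1. If $\mathcal K=\mathbb R^d$, the first condition implies the other two. If $\mathcal K$ is bounded, the properties in the second condition hold for every $d\geq1$. Indeed, for $|u|\le1/\operatorname{diam}\mathcal K$, the measure $(1+u\cdot(y-\theta))\nu_\theta(dy)$ is a probability with mean $\theta+V(\theta)u$.

2. For $d=1$, the first condition is weaker than Assumption 3.1(1)–(3) of [8]. The third follows from the scale condition of [8] if that is imposed for every mean in $\mathcal K$. To see this, note that near a finite end point $2n|z'-\theta|\le\lambda|z-\theta|$ once $z'$ is close enough to that end point.

Put $C=\limsup_{|\theta|\to\infty}\operatorname{tr}V(\theta)/|\theta|^2$ and
$$n_*=\begin{cases}0&\text{if $\mathcal K$ contains no line (Case I)},\\ C/2&\text{if $\mathcal K=\mathbb R$ (Case II)},\\ C&\text{otherwise (Case III)}.\end{cases}$$
In the setting of [8] we have $C\le C_l$. In Case I, $C$ plays no role and may be infinite.

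**Theorem 3.3.** *Suppose that Assumption 3.1 holds and that every sample in $\mathscr S$ has $n>n_*$. For admissible $(\lambda,z)$, the diffusion generated by $L_{\lambda,z}$ has a unique invariant law $\Pi_{\lambda,z}$. Put $\Theta^0=\Theta_0$ and $\Theta^\tau=\{\Pi_{n/\tau,\bar x_n}\}$ for $0<\tau\le1$. Then*
$$\Theta^\tau\Psi=\Theta^\tau\Phi=\Theta^{(1+\tau)/2},\qquad0\le\tau\le1,\tag{4}$$
*in the strong sense (3). In particular $\Theta_i=\Theta^{1-2^{-i}}$. These systems converge to $\Theta_\infty=\{\Pi_{n,\bar x_n}\}$, which is fixed by $\Psi$ and $\Phi$.*

For bounded observations, the boundary conditions follow from a condition on the data alone. The proof is in the appendix.

**Corollary 3.4.** *If $\mathcal K$ is bounded and $V$ is continuous and positive definite, then Theorem 3.3 applies to the set of all samples with*
$$n\operatorname{dist}(\bar x_n,\partial\mathcal K)\ge d\operatorname{diam}\mathcal K .$$

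Call a system *pseudo-Bayesian* if $p_{x_n}(d\theta)\propto\pi(d\theta)\prod_jk(y_j,\theta)$ for some measure $\pi$ and function $k\ge0$. It is *Bayesian* if $k$ can be taken to be the model density.

**Theorem 3.5.** *Assume the hypotheses of Theorem 3.3.*

1. *Suppose that $V^{-1}=\nabla^2\phi$ for some $\phi\in C^2(\mathcal K)$, as is always the case for $d=1$. With $f=\nabla\phi$ and $g=\theta\cdot f-\phi$,*
$$\Pi_{\lambda,z}(d\theta)\propto\frac{1}{\det V(\theta)}\exp\{\lambda(z\cdot f(\theta)-g(\theta))\}\,d\theta .\tag{5}$$
2. *If $V$ is smooth, then $\Theta_\infty$ is pseudo-Bayesian if and only if $V^{-1}$ is a Hessian.*
3. *Suppose that $V$ is smooth and that $\nu_\theta$ has a density $v_\theta(y)$, with respect to a fixed measure, that is continuous in $\theta$. Then $\Theta_\infty$ is Bayesian if and only if $v_\theta$ is an exponential family with sufficient statistic $y$. The prior is then uniform in the canonical parameter, which is the maximum likelihood prior of [10].*

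*Proof.* (1) We use an integration by parts familiar from conjugate priors [4] and moment maps [7]. The map $\eta=f(\theta)$ is a $C^1$ diffeomorphism onto an open set, and $\psi(\eta)=g(\theta)$ satisfies $\nabla\psi=\theta$ and $\nabla^2\psi=V$. The right side of (5) becomes $q\,d\eta$, where $q=e^{\lambda(z\cdot\eta-\psi)}$. This measure is finite, because for some $\epsilon,c>0$
$$\psi(\eta)=\sup_{\theta'\in\mathcal K}\{\eta\cdot\theta'-\phi(\theta')\}\ge z\cdot\eta+\epsilon|\eta|-c.$$
For $u\in C_c^\infty(\mathcal K)$ we have $qL_{\lambda,z}u=\operatorname{div}_\eta(q\nabla_\theta u)$, whose integral is zero. By Echeverría's theorem [6, Theorem 4.9.17], a probability annihilating all such $L_{\lambda,z}u$ is the marginal of a stationary solution of the martingale problem. Uniqueness gives (5).

(2) Sufficiency follows from (5). For necessity, note that each $\Pi_{\lambda,z}$ has a smooth positive density, by elliptic regularity and the strong maximum principle. Fix $x_n\in\mathscr S$. Let $u_0$ and $u_0+u_y$ be the log-densities that $\Theta_\infty$ assigns to $x_n$ and to $(x_n,y)$.

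Append $N_y$ copies of $y$, for finitely many $y\in\mathscr Y$. By the product form, the new log-density is $u=u_0+\sum N_yu_y$ up to a constant. With $s=\sum N_y(y-\theta)$, the stationary forward equation reads
$$\nabla u^TV\nabla u-\{n(\bar x_n-\theta)+s\}\cdot\nabla u+V:\nabla^2u+2\operatorname{div}V\cdot\nabla u+\operatorname{div}\operatorname{div}V+d\Big(n+\sum N_y\Big)=0.\tag{6}$$
The left side is a polynomial in the $N_y$, so (6) holds for all real $N_y$.

Its quadratic part gives $H^TVH=s\cdot H$, where $H=\sum N_y\nabla u_y$. Thus $s=0$ forces $H=0$. Since $V$ is non-singular, $\mathscr Y$ spans $\mathbb R^d$ affinely. Hence there is a smooth matrix function $G$ with
$$\nabla u_y=G(\theta)(y-\theta),\qquad s^TG^TVGs=s^TGs\quad(s\in\mathbb R^d).$$
Taking affine combinations shows that $G(\theta)(y-\theta)$ is a gradient for every $y\in\mathbb R^d$. Its Jacobian at $\theta=y$ is $-G(y)$, so $G$ is symmetric and $GVG=G$. Taking differences in $y$ shows that the columns of $G$ are gradients. As $\mathcal K$ is convex, $G$ is a Hessian.

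Finally, at a given $\theta$ choose real $N_y$ with $\sum N_y=1$ and $\sum N_yy=\theta$. At that point $s=H=0$ and $\nabla H=-G$, so the linear part of (6) gives $\operatorname{tr}(VG)=d$. An idempotent matrix of trace $d$ is the identity. Hence $G=V^{-1}$.

(3) If $\Theta_\infty$ is Bayesian, then (5) holds by part 2. Comparing $x_n$ with $(x_n,y)$ gives $v_\theta(y)=k(y)e^{y\cdot f(\theta)-g(\theta)}$ for almost every $\theta$, and so for every $\theta$.

Conversely, let $v_\theta(y)=k(y)e^{y\cdot\eta(\theta)-\psi(\eta(\theta))}$. The map $\eta$ is continuous and injective, so it has open range. On that range $\nabla\psi=\theta$ and $\nabla^2\psi=V$. Part 1 applies with $\phi$ the Legendre transform of $\psi$, and the prior is $d\theta/\det V=d\eta$. □

**Example 3.6.** Let $\mathcal K=(0,\infty)$ and $\sigma^2(\theta)=c\theta^p$ with $p>1$, and assume the local uniform integrability of Assumption 3.1. The origin is unattainable by Feller's test, so (1) holds for all $n\ge1$. For $p>2$, which includes the inverse Gaussian family, the theorem of [8] applies at no sample size.

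**Example 3.7.** As proposed in [8, Section 6], we estimate two moments. Let $X=\mu+\sqrt v\,\xi$, where $\xi$ has a density, mean zero, unit variance and finite fourth moment. Put $\gamma=\mathbb E\xi^3$ and $\kappa=\mathbb E\xi^4-1$. Take $Y=(X,X^2)$, so that $\mathcal K=\{v=\theta_2-\theta_1^2>0\}$ contains no line.

The continuity and integrability conditions are immediate. If $s$ is affine and non-negative on $\mathcal K$, then $s(Y)$ is a non-negative quadratic in $\xi$. Equivalence of norms on quadratics gives $\|s(Y)\|_2\le c\,s(\theta)$. Hence $|V\nabla s|=|\operatorname{Cov}(Y,s(Y))|\le c_Bs(\theta)$ on bounded sets, which gives the second condition. The third holds because $L_{\lambda,z}(\theta_2-\log v)\le\lambda z_2+\lambda+\kappa+2$. Theorem 3.3 therefore covers every non-constant sample.

The matrix $V^{-1}$ is a Hessian exactly when all the forms $(y-\theta)^TV^{-1}d\theta$ are closed. For $y=(x,x^2)$ put $e_1=x-\mu$ and $e_2=e_1^2-v$. The form is a constant multiple of
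$$(\kappa e_1v^{-1}-\gamma e_2v^{-3/2})\,d\mu+(e_2v^{-2}-\gamma e_1v^{-3/2})\,dv,$$
and its two cross derivatives differ by $(2-\kappa)e_1v^{-2}+\frac32\gamma e_2v^{-5/2}$. So $\Theta_\infty$ is pseudo-Bayesian exactly when $\xi$ has the skewness and kurtosis of a normal variable. For Laplace or uniform errors, the fixed point has no such factorisation.

## 4 Proof of Theorem 3.3

The letter $c$ denotes constants that may vary. We begin by choosing a Lyapunov function $W$.

- In Case I, $W$ is an affine function with $W\ge1+|\theta|$ on $\mathcal K$. Such a function exists on any convex set containing no line.
- In Case II, $W=(1+\theta^2)^{1/2}$.
- In Case III, $W=1+|\theta|^2$.

In Cases II and III, fix $C'>C$ such that all sample sizes in $\mathscr S$ exceed $C'/2$ and $C'$ respectively. Fix $a$ with $\operatorname{tr}V\le a+C'|\theta|^2$. In each case differentiation gives
$$L_{\lambda,z}W\le b-\kappa W,\tag{7}$$
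with $b,\kappa>0$ uniform over bounded sets of admissible pairs. Together with Assumption 3.1(3), this shows that the diffusions have infinite lifetime.

Let $A$ be a positive multiple of an admissible $L_{\lambda,z}$. We consider Markov processes $X^m$ on $\mathcal K$ with generators $A_m$. They are either admissible diffusions, or chains with time step $1/m$ and $A_m=m(P_m-I)$. Since $\mathcal K$ is diffeomorphic to $\mathbb R^d$, we may use the following results on non-explosive diffusions with continuous, locally elliptic coefficients.

**(F1)** The martingale problem for $A$ is well posed. Its semigroup $Q_t$ is strong Feller and charges every non-empty open set [15, Chapters 6, 7 and 10].

**(F2)** If $\Pi$ is an invariant law, then it is unique, it is equivalent to each $Q_t(\theta,\cdot)$ with $t>0$, and $Q_tu\to\Pi u$ for bounded $u$ (Doob's theorem [3, Section 4.2]). The convergence is locally uniform, by Dini's theorem applied to $Q_1(\sup_{s\ge t}|Q_su-\Pi u|)$.

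**(F3)** Suppose that $A_mu\to Au$ locally uniformly on $\mathcal K$ for all $u\in C_c^\infty(\mathcal K)$, and that $X^m_0=\theta_m\to\theta\in\mathcal K$. Then $X^m$ converges weakly to the $A$-diffusion started at $\theta$ [15, Sections 11.1 and 11.2].

The next two lemmas are proved in the appendix.

**Lemma 4.1.** *Suppose that $A_m\to A$ as in (F3), and that there are $b,\kappa,M>0$ with the following properties.*

*(a) $A_mW\le b-\kappa W$ on $\mathcal K$ for all large $m$.*

*(b) For each bounded $B\subset\mathcal K$ there are a compact $J\subset\mathcal K$ and a smooth $F:\mathcal K\to[0,M]$ such that $A_mF\le-1/4$ on $B\setminus J$ for all large $m$.*

*Then the $A$-diffusion has an invariant law $\Pi$. Moreover $X^m_{t_m}\Rightarrow\Pi$ whenever $t_m\to\infty$ and $|X^m_0|$ is bounded in probability.*

**Lemma 4.2.** *Fix $z\in\mathcal K$. There is $M$ such that, for each bounded $B\subset\mathcal K$, there are a compact $J\subset\mathcal K$ and $F\in C_c^\infty(\mathbb R^d)$ with $0\le F\le M$ on $\mathcal K$ and*
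$$(z-\theta)\cdot\nabla F\le-\tfrac12,\qquad V:\nabla^2F\le\tfrac18\qquad\text{on }B\setminus J.$$
*If $\mathcal K$ is a half-line, we may also arrange that $\sigma^2\|F''\|_\infty\le1/8$ on $B\setminus J$.*

### 4.1 The invariant laws

Since $\lambda\ge1$, (7) and Lemma 4.2 verify (a) and (b) for $A_m=L=L_{\lambda,z}$. Hence $\Pi=\Pi_{\lambda,z}$ exists, and it is unique by (F2).

Let $U\ge0$ be $C^2$, with $LU$ bounded above. For each $k$, Itô's formula and localisation give
$$0\le U(\theta)+\int_0^tQ_s\big(LU\vee(-k)\big)(\theta)\,ds.$$
Divide by $t$, let $t\to\infty$ and then $k\to\infty$. This proves the first statement in
$$\Pi(LU)\ge0,\qquad\text{and}\qquad\Pi(Lu)=0\ \text{ for }u\in C_c^2(\mathbb R^d).\tag{8}$$
The second follows on taking $U=\|u\|_\infty\pm u$.

In particular $\Pi W\le b/\kappa$. We may therefore apply Lemma 4.1 to stationary diffusions with $(\lambda_m,z_m)\to(\lambda,z)$. It shows that $\Pi_{\lambda,z}$ is weakly continuous on the set of admissible pairs. Consequently the kernels built from $\Theta^\tau$ are measurable, and $\Theta^\tau\to\Theta^1$ as $\tau\uparrow1$. It remains to prove (4), for which we need the behaviour of $\Pi$ at large $\lambda$.

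**Lemma 4.3.** *Let $(\lambda,z)$ be admissible and $\Pi=\Pi_{\lambda,z}$.*

*(i) For $\lambda$ above a constant, and with constants independent of $z$, we have in Cases I, II and III respectively*
$$\Pi W\le W(z),\qquad\Pi W\le W(z)+\frac c\lambda+\frac{cW(z)}{\lambda^2},\qquad\Pi W\le W(z)+\frac{a+C'|z|^2}{\lambda-C'} .$$

*(ii) As $\lambda\to\infty$, uniformly for $z$ in bounded sets, $\Pi(|\theta-z|>\epsilon)\to0$ for each $\epsilon>0$, and*
$$\lambda\{\Pi u-u(z)\}=\tfrac12\Pi(V:\nabla^2u)+o(1),\qquad u\in C_c^\infty(\mathbb R^d).$$

*Proof.* Write $r=|\theta-z|$ and $w=(1+|z|^2)^{1/2}$.

(i) In Case I, apply (8) to $W$. In the other cases $\operatorname{tr}V\le c(w^2+r^2)$, so for large $\lambda$
$$Lr^2\le cw^2-\lambda r^2,\qquad Lr^4\le12r^2\operatorname{tr}V-4\lambda r^4\le cw^4/\lambda-\lambda r^4 .$$
By (8),
$$\Pi r^2\le cw^2/\lambda,\qquad\Pi r^4\le cw^4/\lambda^2.\tag{9}$$
Applying (8) to $|\theta-z+e|^2$ gives $\Pi\operatorname{tr}V\ge\lambda\Pi r^2+\lambda e\cdot\Pi(\theta-z)$ for every $e\in\mathbb R^d$. Thus $\Pi$ has mean $z$, and $\lambda\Pi r^2\le a+C'(|z|^2+\Pi r^2)$. This settles Case III.

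In Case II, $W$ is 1-Lipschitz and $W''=W^{-3}$. Considering $r\le w/2$ and $r>w/2$ separately gives
$$W(\theta)-W(z)-W'(z)(\theta-z)\le(4r^2+16r^4)/w^3 .$$
Now integrate and use (9).

(ii) We first find a ball $D$, depending only on the bounded set, with $\Pi(D^c)=O(\lambda^{-2})$. In Cases II and III this follows from (9). In Case I, take a convex $C^2$ function $\omega$ that vanishes on $(-\infty,0]$ and has slope one on $[1,\infty)$. For $s\ge W(z)$,
$$L\,\omega(W-s)\le c_s\mathbf 1_{\{W>s\}}-\lambda\mathbf 1_{\{W>s+1\}},$$
because $V$ is bounded on $\{W\le s+1\}$. Hence $\Pi(W>s+1)\le c_s\lambda^{-1}\Pi(W>s)$. Two applications of this inequality give the bound.

For smooth $u$, define
$$\tilde u(\theta)=\int_0^1\{u(z+t(\theta-z))-u(z)\}\frac{dt}t .$$
Then $(\theta-z)\cdot\nabla\tilde u=u-u(z)$ and $\nabla^2\tilde u=\int_0^1t\,\nabla^2u(z+t(\theta-z))\,dt$. Apply (8) to $\chi\tilde u$, where $\chi$ is a smooth cut-off equal to one near $D$. Outside $D$ we have $L(\chi\tilde u)=O(\lambda)$, so
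$$\lambda\int_D\{u-u(z)\}\,d\Pi=\int_DV:\nabla^2\tilde u\,d\Pi+O(\lambda^{-1}).$$
The choice $u=r^2$ gives $\int_Dr^2d\Pi=O(\lambda^{-1})$, which proves concentration. For $u\in C_c^\infty(\mathbb R^d)$ we have $|\nabla^2\tilde u-\frac12\nabla^2u|\le cr$, and the expansion follows. □

### 4.2 The refinement step

Fix $x_n\in\mathscr S$ and $\tau\in[0,1]$, and put $\tau'=(1+\tau)/2$. A move from $\theta$ has two stages. The first forms
$$Z=\frac{n\bar x_n+Y_1+\dots+Y_m}{n+m},\qquad\mathbb EZ=\theta+\frac{n(\bar x_n-\theta)}{n+m},\qquad\operatorname{Cov}Z=\frac{mV(\theta)}{(n+m)^2}.$$
The second draws from $\Pi_{(n+m)/\tau,Z}$, and is omitted if $\tau=0$. The pair $((n+m)/\tau,Z)$ is admissible because $\mathscr S$ is closed under appending. We verify the hypotheses of Lemma 4.1 with $A=\tau'L_{n/\tau',\bar x_n}$.

*Condition (a).* In Case I, Lemma 4.3(i) gives $A_mW\le\frac{mn}{n+m}\{W(\bar x_n)-W\}$. In the other cases,
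$$m(\mathbb E|Z|^2-|\theta|^2)\le(C'-2n+c/m)|\theta|^2+c(1+|\theta|).$$
In Case III the second stage adds at most $a+C'\mathbb E|Z|^2$ to $A_mW$. The total coefficient of $|\theta|^2$ is then $2(C'-n)+O(1/m)$, which is negative for large $m$.

In Case II, concavity of the square root gives
$$m\{\mathbb EW(Z)-W(\theta)\}\le\frac{m(\mathbb EZ^2-\theta^2)}{2W(\theta)}\le\Big(\frac{C'}2-n+\frac cm\Big)W(\theta)+c .$$
The second stage adds at most $c+c\,\mathbb EW(Z)/m$. Since $n>C'/2$, (a) holds again.

*Convergence of generators.* Let $u\in C_c^\infty(\mathbb R^d)$ and let $B\subset\mathcal K$ be bounded. The following estimates are uniform in $\theta\in B$. We have $\mathbb P(|Z-\theta|>R)\le c/(mR^2)$, so Lemma 4.3(ii) yields
$$P_m(\theta,\{\theta':|\theta'-\theta|>\epsilon\})\to0\qquad(\epsilon>0).\tag{10}$$
For the second stage, apply the expansion of Lemma 4.3(ii) on the event $|Z-\theta|\le R$. The complementary event contributes $O(R^{-2})$. Letting $m\to\infty$ and then $R\to\infty$ gives
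$$A_mu=n(\bar x_n-\theta)\cdot\nabla u+\mathcal R_mu+\tfrac\tau2P_m(V:\nabla^2u)+o(1),\tag{11}$$
where $\mathcal R_mu=m\,\mathbb E\{u(Z)-u(\theta)-\nabla u(\theta)\cdot(Z-\theta)\}$.

Suppose that $|y|^2$ is uniformly integrable over $B$. Then the variables $m|Z-\theta|^2$ are uniformly integrable too. Indeed, $Y_j-\theta$ splits into a bounded centred part, whose normalised sums have bounded fourth moments, and a centred part of arbitrarily small variance. Taylor's theorem now gives
$$\mathcal R_mu=\tfrac12V:\nabla^2u+o(1).\tag{12}$$
For compact $B$, (10)–(12) and the continuity of $V$ show that $A_mu\to Au$ uniformly on $B$.

*Condition (b).* Let $B'$ be the unit neighbourhood of $B$ in $\mathcal K$. Apply Lemma 4.2 to $B'$ with $z=\bar x_n$, obtaining $F$ and $J'$. Let $J\subset\mathcal K$ be a compact neighbourhood of $J'$. By (10), $P_m(\theta,B'\setminus J')\to1$ uniformly on $B\setminus J$. Since $V:\nabla^2F$ is bounded, the third term of (11) is at most $1/16+o(1)$ there.

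The same bound holds for $\mathcal R_mF$. If $d\ge2$ or $\mathcal K$ is bounded, it follows from (12). On a half-line it follows from $\mathcal R_mF\le\frac12\sigma^2\|F''\|_\infty+o(1)$. If $\mathcal K=\mathbb R$, we may take $J\supset B$. Hence $A_mF\le-3/8+o(1)$ on $B\setminus J$.

Lemma 4.1, with initial law $p_{x_n}$ and $t_m=k_m/m$, now gives (3) with $p'_{x_n}=\Pi_{n/\tau',\bar x_n}$. This proves Theorem 3.3. □

**Remark 4.4.** The inner limit for $\Phi$ exists by (F3). For $\Psi$, let $m$ be large and suppose, as in [8], that $\nu_\theta$ is setwise continuous.

If $\tau>0$, then $P_m$ is Feller by Section 4.1. By (2) the chain keeps positive mass on a compact set, so it has an invariant law [13, Theorem 12.1.2]. The laws $\Pi_{\lambda,z}$ are mutually equivalent, by Girsanov's theorem and (F2), and hence so are the $P_m(\theta,\cdot)$. Doob's theorem gives the inner limit.

If $\tau=0$, the chain is strong Feller and lives on the closed set $(n\bar x_n+m\overline{\mathcal K})/(n+m)\subset\mathcal K$, where $W$ has compact sublevel sets. If it is irreducible and aperiodic, as assumed in [8], then (a) makes it ergodic [13, Theorem 15.0.1].

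## 5 The role of the hypotheses

### 5.1 Small samples

**Theorem 5.1.** *Let $d\ge1$, $\mathcal K=\mathbb R^d$, $0<C<\infty$ and $1\le n\le n_*$. There is a model with smooth $V$ and growth constant $C$, satisfying Assumption 3.1, for which iteration of $\Psi$ fails at samples of size $n$ with $\bar x_n=0$. If $d=1$, then $p_{x_n,1}$ does not exist. If $d\ge2$, then some $p_{x_n,i}$ does not exist, or these measures have no weak limit.*

*Proof.* For $d\ge2$, let $\nu_\theta$ be normal with $V=I+C\theta^\perp\theta^{\perp T}$, where $\theta^\perp=(-\theta_2,\theta_1,0,\dots,0)$. Theorem 3.3 applies to the augmented samples once $m$ is large. The convergence of generators in Section 4.2 therefore remains valid at $x_n$, and none of the diffusions $L_{\lambda,0}$ explodes.

Suppose that $p_{x_n,i}$ exists. Choose $k_m$ so that the laws at steps $k_m$ and $k_m+\lfloor mt\rfloor$ both converge to it. By (F3), it is invariant for $L_{\lambda_i,0}$, where $\lambda_i=n/(1-2^{-i})$. Under that diffusion, $s=\theta_1^2+\theta_2^2$ is a square-root diffusion with generator
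$$4s\,\partial_s^2+\{4-2(\lambda_i-C)s\}\,\partial_s .$$
This has an invariant law only if $\lambda_i>C$, and the law is then exponential with mean $2/(\lambda_i-C)$. Since $\lambda_i\downarrow n\le C$, the claim follows.

For $d=1$, put $C_j=C+1/j>2n$. For an integer $m=m_j$, let $\xi$ be the centred variable with values $-2m$ and $C_j/(2m)$. Its variance is $C_j$. Let $\nu^j_\theta$ be the law of $\theta(1+\xi)$ plus an independent standard normal variable. For this model the level-$m$ chain is
$$\theta_k=\alpha_k\theta_{k-1}+G_k,$$
where the $G_k$ are i.i.d. normal and the $\alpha_k$ are independent copies of $\frac m{n+m}(1+\bar\xi_m)$.

With probability $1-O(1/m)$ we have $1+\bar\xi_m=1+C_j/(2m)$. Otherwise $1+\bar\xi_m\le-1+C_j/(2m)$. Thus
$$\mathbb E\log|\alpha_1|\ge(C_j/2-n)/m-O(m^{-2}).$$
Choose $m_j\uparrow\infty$, with $m_j>C_j$, so that this is positive. The products $\alpha_1\cdots\alpha_k$ are then non-zero and grow exponentially in modulus. From
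$$\theta_k=\alpha_1\cdots\alpha_k\Big(\theta_0+\sum_{l\le k}\frac{G_l}{\alpha_1\cdots\alpha_l}\Big)$$
we see that $\inf_k|\theta_k|\to\infty$ almost surely as $|\theta_0|\to\infty$.

We now build the model in stages, starting with $\nu^1$. At stage $j$ it is a mixture of $\nu^1,\dots,\nu^j$ that equals $\nu^j$ outside a compact set. From any state, the normal term takes the level-$m_j$ chain outside a prescribed compact set with probability bounded below. By the preceding paragraph, the expected number of visits to $I_j=[-j,j]$ is therefore at most some integer $N_j$, whatever the starting point.

Put $T_j=jN_j$. Choose $R_j>R_{j-1}+1$, with $R_0=0$, so that from any point of $I_j$ this chain stays in $[-R_j,R_j]$ for $T_j$ steps with probability at least $1-1/j$. Obtain stage $j+1$ by passing from $\nu^j$ to $\nu^{j+1}$ on $R_j\le|\theta|\le R_j+1$, using smooth mixture weights.

The final model has smooth variance $1+(C+o(1))\theta^2$ and locally bounded moments of all orders. It agrees with stage $j$ on $[-R_j,R_j]$. By the strong Markov property, its level-$m_j$ chain makes on average at most $N_j+T_j/j=2T_j/j$ visits to $I_j$ in any $T_j$ consecutive steps. Hence $\liminf_kP_{m_j}^k(0,I_j)\le2/j$ for every $j$, which rules out the first limit in (2). □

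### 5.2 Attainable end points

In one dimension Assumption 3.1(3) can be dropped if the variance vanishes at the finite end points. On a bounded interval $(l,r)$ this is automatic, since $\sigma^2\le(\theta-l)(r-\theta)$. We adjoin each finite end point $e$ to the parameter space and to $\mathscr Y$, with $\nu_e=\delta_e$.

**Theorem 5.2.** *Let $\mathcal K=(l,r)\ne\mathbb R$. Suppose that Assumption 3.1(1) holds and that $\sigma^2\to0$ at each finite end point. With $q=\exp\{\lambda(zf-g)\}$, extended by continuity, define*
$$\Pi_{\lambda,z}(d\theta)\propto\frac{q(\theta)}{\sigma^2(\theta)}\,d\theta+\sum_{e}\frac{q(e)}{\lambda|z-e|}\,\delta_e(d\theta).$$
*Then (4) holds for all samples with $\bar x_n\in\mathcal K$, and $\Theta_i$ converges to the fixed point $\Theta^1$. There is an atom at $e$ if and only if $\sigma^{-2}$ is integrable near $e$.*

*Proof.* By symmetry we may take $l$ finite. Normalise $q$ by $q(z)=1$. From $q'=\lambda(z-\theta)q/\sigma^2$ we see that $q\le1$, that $q/\sigma^2$ is integrable, and that $q(e)>0$ exactly in the stated case. Continuity in $\lambda$ follows by dominated convergence.

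Since $(qU')'=q\sigma^{-2}LU$, the atoms cancel the boundary terms in $\Pi(LU)$ at the finite end points. Thus (8) holds for $u\in C_c^2(\mathbb R)$. It also holds for $U=W$ and $U=\omega(W-s)$, whose boundary terms at $+\infty$ are non-negative. These are the only properties of $\Pi$ used in Case I of Lemma 4.3.

Uniform integrability extends to bounded sets, because $\sigma^2$ vanishes at the finite end points. Section 4.2 therefore gives (a), and shows that $A_mu\to Au$ uniformly on bounded subsets of $\overline{\mathcal K}$ for $u\in C_c^\infty(\mathbb R)$.

Start the chains at $\theta_m\to\theta_0\in\overline{\mathcal K}$. Condition (a) gives compact containment. By the usual tightness criterion [6, Theorems 3.9.1 and 3.9.4], applied to the stopped processes, they are relatively compact, and each limit solves the martingale problem for $A$. The marginals $\mu_t$ of a limit have bounded first moments and satisfy $\frac d{dt}\mu_tu=\mu_tAu$. So does the constant family $\Pi=\Pi_{n/\tau',\bar x_n}$.

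As in the derivation of Dupire's equation [5], we integrate the forward equation twice. Put
$$w(t,y)=e^{nt}\int(y-\theta)^+\,(\mu_t-\Pi)(d\theta).$$
On bounded time intervals, $w$ is bounded, continuous and Lipschitz in $y$. It vanishes at $y=l$. If $r<\infty$, then $w(t,r)$ is constant, by the equation for the mean. Testing with $u(\theta)=\int\zeta(y)(y-\theta)^+dy$, for $\zeta\in C_c^\infty(\mathcal K)$, gives
$$\partial_tw=\tau'\sigma^2(y)\,\partial_y^2w-n(\bar x_n-y)\,\partial_yw$$
in the sense of distributions, with $\partial_y^2w$ a measure.

Let $w^\epsilon$ be a forward mollification of $w$ in time. The equation shows that $\partial_y^2w^\epsilon$ is locally bounded, and then that it is continuous in $y$. So $w^\epsilon$ is a classical solution. The function $e^{nt}(y-l)$ is a strict supersolution. Apply the maximum principle to $\pm w^\epsilon-\delta e^{nt}(y-l)$, and let $\epsilon\to0$ and then $\delta\to0$. This gives
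$$\|w(t,\cdot)\|_\infty\le\|w(0,\cdot)\|_\infty\le c(1+|\theta_0|).$$

For $u\in C_c^\infty(\mathbb R)$ we have $(\mu_t-\Pi)u=e^{-nt}\int u''w\,dy$. Hence, for bounded $B$,
$$\limsup_m\ \sup_{\theta\in B}|\mathbb E_\theta u(X^m_t)-\Pi u|\le c_{B,u}\,e^{-nt}.$$
By (a), $X^m_{t_m-t}$ is bounded in probability, uniformly in $t$. The Markov property at that time gives (3). □

For example, the gamma family with mean $\theta$ and variance $\theta^{1/2}$ produces an atom at zero. Formula (1) is therefore false without some boundary condition.

## 6 Discussion

The recursion $\tau\mapsto(1+\tau)/2$ found in [8] persists in every dimension and needs only second moments. The factorisation of its fixed point is automatic only for $d=1$. Example 3.7 shows that ordinary location–scale models lead to invariant systems that are not even pseudo-Bayesian.

Two questions remain. We have not treated attainable boundaries when $d\ge2$, where uniqueness for the limiting process is the main obstacle. Nor have we considered maximum-likelihood estimators outside exponential families, for which the drift of the chains is no longer affine.

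## A Proofs of Lemmas 4.1 and 4.2 and Corollary 3.4

*Proof of Lemma 4.1.* Fix $\epsilon>0$ and take $m$ large. By (a), $\mathbb E_\theta W(X^m_t)\le W(\theta)+b/\kappa$. So there is a bounded $B_0$ with $\mathbb P(X^m_t\in B_0)\ge1-\epsilon$ for all $t$.

Apply (b) to $B=\{W\le R\}$, and let $\zeta$ be the exit time from $B\setminus J$. Dynkin's inequality for $F$ and for $W$ gives
$$\mathbb E_\theta\zeta\le4M,\qquad\mathbb E_\theta W(X^m_\zeta)\le W(\theta)+4bM .$$
Since $M$ does not depend on $R$, we can choose $R$ and an integer $T$ such that
$$\mathbb P_\theta(\zeta\le T,\ X^m_\zeta\in J)\ge1-\epsilon,\qquad\theta\in B_0.\tag{13}$$

By (F3), there is a compact $J'\subset\mathcal K$ in which $X^m$, started anywhere in $J$, remains for time $T$ with probability at least $1-\epsilon$. Take a fixed initial point $\theta$ and let $m\to\infty$. We obtain $Q_t(\theta,J')\ge1-3\epsilon$ for all $t\ge T$. The time averages of $Q_t(\theta,\cdot)$ are thus tight in $\mathcal K$, and the Krylov–Bogolyubov theorem supplies $\Pi$.

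Return to the given initial laws, and let $u$ be continuous with $|u|\le1$. By (F2) and (F3), there is an integer $S$ such that, for large $m$,
$$|\mathbb E_\theta u(X^m_s)-\Pi u|\le\epsilon,\qquad\theta\in J,\quad S\le s\le S+T.$$
Use the Markov property at time $t_m-S-T$, then (13) and the strong Markov property. The result is $|\mathbb Eu(X^m_{t_m})-\Pi u|\le5\epsilon$. □

*Proof of Lemma 4.2.* If $\mathcal K=\mathbb R^d$, take $J=\overline B$ and $F=0$.

If $\mathcal K$ is a half-line, say $(l,\infty)$, choose $0\le F_0\in C_c^\infty(\mathbb R)$ with $F_0'(0)=-1/(z-l)$. Put $F(\theta)=\epsilon^{-1}F_0(\epsilon(\theta-l))$. Then $\|F''\|_\infty=O(\epsilon)$, and $\sigma^2$ is bounded near $l$. So for one small $\epsilon$, independent of $B$, all the inequalities hold on some interval $(l,l+\eta)$. Take $J=\overline B\cap[l+\eta,\infty)$.

In the remaining cases the inclusion in Assumption 3.1(2) is available. Consider the gauge
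$$h(\theta)=\inf\{t>0:z+(\theta-z)/t\in\mathcal K\}.$$
It is convex and Lipschitz, with $h(z)=0$, $\mathcal K=\{h<1\}$ and $\partial\mathcal K=\{h=1\}$. Let $h_\delta=h*\rho_\delta$ be a mollification at scale $\delta$, with $\delta$ so small that $|h_\delta-h|\le1/8$. By convexity,
$$(z-\theta)\cdot\nabla h_\delta(\theta)\le h_\delta(z)-h_\delta(\theta)\le-\tfrac12\qquad\text{when }h(\theta)\ge\tfrac34.\tag{14}$$

Let $\mathcal E$ be the compact set of limits $(\theta,v)$ of sequences $(\theta_j,V(\theta_j))$ with $\theta_j\in B$ and $\theta\in\partial\mathcal K$. Take $(\theta,v)\in\mathcal E$, and let $e$ be a unit eigenvector of $v$ with eigenvalue $\alpha$. Then $h(\theta\pm\epsilon_B\alpha e)\le1=h(\theta)$. If $h$ has gradient $\xi$ at $\theta+u$, the tangent inequality at that point gives
$$\epsilon_B\alpha\,|\xi\cdot e|\le h(\theta)-h(\theta+u)+\xi\cdot u\le h(\theta)-2h(\theta+u)+h(\theta+2u).$$
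The right side is $O(|u|)$ uniformly in $\theta$. For fixed $\theta$ it is $o(|u|)$, because $h(\theta+u)=h(\theta)+h'(\theta;u)+o(|u|)$ and the directional derivative $h'(\theta;\cdot)$ is positively homogeneous.

Now $\partial_e^2h_\delta=\partial_eh*\partial_e\rho_\delta$ and $\|\partial_e\rho_\delta\|_1\le c/\delta$. Summing over an eigenbasis of $v$, we find that the continuous functions
$$(\theta,v)\mapsto v:\nabla^2h_\delta(\theta)$$
are uniformly bounded on $\mathcal E$ and tend pointwise to zero as $\delta\to0$. They therefore tend weakly to zero in $C(\mathcal E)$. By Mazur's lemma, some finite convex combination $H$ of the $h_\delta$ satisfies $v:\nabla^2H(\theta)<1/8$ throughout $\mathcal E$.

By compactness there is $\eta\in(0,1/4)$ with $V:\nabla^2H\le1/8$ on $B\cap\{h>1-\eta\}$. The function $H$ also satisfies (14), and $0\le H\le2$ on $\mathcal K$. Take $M=2$, $J=\overline B\cap\{h\le1-\eta\}$ and $F=\chi H$, where the cut-off $0\le\chi\le1$ equals one near $\overline B$. □

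*Proof of Corollary 3.4.* The distance to $\partial\mathcal K$ is concave on $\overline{\mathcal K}$, so the given set of samples is closed under appending. By Remark 3.2, only Assumption 3.1(3) needs proof.

Let $\beta$ be the universal barrier of Nesterov and Nemirovskii [14]. It is convex and $C^3$, and tends to infinity at $\partial\mathcal K$. By [11, Theorem 2], its restriction $\varphi$ to any segment satisfies
$$|\varphi'''|\le2(\varphi'')^{3/2},\qquad(\varphi')^2\le d\,\varphi''.$$
Fix $\theta\in\mathcal K$. For $y\in\overline{\mathcal K}$ take $\varphi(t)=\beta(\theta+t(y-\theta))$, $0\le t<1$, and put $r=r(y)=\varphi''(0)^{1/2}$. Integrating the two inequalities gives
$$\varphi'(\tfrac12)-\varphi'(0)\ge\frac{r^2}{2+r}\ge r-2,\qquad(1-t)\varphi'(t)\le d .$$
Thus the affine function $s(y)=d-\nabla\beta(\theta)\cdot(y-\theta)$ is non-negative on $\overline{\mathcal K}$, and $r(y)\le d+2+s(y)$. Also $\mathbb E\,s(Y)=d$.

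Put $\Delta=\operatorname{diam}\mathcal K/\operatorname{dist}(\bar x_n,\partial\mathcal K)$. Over $\overline{\mathcal K}$ we have
$$\max s\le\min s+|\nabla s|\operatorname{diam}\mathcal K,\qquad s(\bar x_n)\ge\min s+|\nabla s|\operatorname{dist}(\bar x_n,\partial\mathcal K).$$
Hence $\max s\le\Delta\,s(\bar x_n)$, and so $\mathbb E\,s(Y)^2\le d\Delta\,s(\bar x_n)$. It follows that
$$L_{\lambda,\bar x_n}\beta=\mathbb E\,r(Y)^2+\lambda\{d-s(\bar x_n)\}\le(d+2)(3d+2)+\lambda d-(\lambda-d\Delta)\,s(\bar x_n).$$
For $\lambda\ge n\ge d\Delta$ this is bounded above on $\mathcal K$. Since $\beta$ is bounded below and blows up at $\partial\mathcal K$, Dynkin's formula shows that the boundary is not reached. □
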